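\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{ndef}{Definition}
\newtheorem{nlem}{Lemma}
\newtheorem{nexp}{Example}
\newtheorem{nprop}{Proposition}
\newtheorem{nthm}{Theorem}
\newcommand{\SEQ}{\mathrm{SEQ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ty}[1]{\mathsf{#1}}

\begin{document}
\title{The Price of Kleene Closure in Load Shedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A complex event processing system whose memory is $K$ times smaller than its window of $W$ events may have to miss alerts. We ask what fraction of the alerts it can guarantee without raising false ones. We answer this, up to constant factors in the exponent, for every sequence pattern with Kleene closure, equality predicates and no repeated event type. Suppose values have $\Theta(\log W)$ bits (at least $8\log W$), and both $K$ and the memory exceed a constant. Then the optimal recall is $1$, $K^{-\Theta(1)}$, $e^{-\Theta(K)}$, or $e^{-\Theta(K)}W^{-\Theta(1)}$, and a syntactic test tells which. The hardness results are unconditional and apply to every streaming algorithm. In the last class, a sufficiently large constant overload loses almost all alerts. For a simple pattern in this class we show that this happens even when events are independent and uniformly random. We also prove a gap theorem for all queries preserved under homomorphisms. Either the query can be written without Kleene closure, and its recall is at least inverse polynomial in $K$, or its recall is $e^{-\Omega(K)}$ on large windows.
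\end{abstract}

\section{Introduction}

Complex event processing (CEP) systems watch a stream for patterns of events that occur in a given order within a window~\cite{Agrawal,Wu}. When a burst makes the window too large for memory, the system sheds load: it forgets some events or partial matches and carries on. The hope is that a moderate overload will cause only a moderate loss of output.

He, Barman and Naughton~\cite{HBN} began the theoretical study of CEP load shedding. They showed that no online algorithm has a bounded competitive ratio. They then turned to streams with known arrival rates, and studied the complexity of choosing which event types to keep or sample. Their queries are sequences of fixed length, and they left Kleene closure and negation open. A more basic question also remains. If the system may use its memory in any way it likes, how gracefully \emph{can} a query degrade?

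As an example, consider a bank that monitors payments with the queries
\begin{align*}
Q_1&=\SEQ(\ty{Flag}(x),\ \ty{Pay}(x,y),\ \ty{Cash}(y)),\\
Q_2&=\SEQ(\ty{Flag}(x),\ \ty{Pay}^+(x,y),\ \ty{Cash}(y)),\\
Q_3&=\SEQ(\ty{Pay}^+(x,y),\ \ty{Refund}(y,x)).
\end{align*}
Query $Q_1$ alerts when a flagged account pays an account that then withdraws cash. In $Q_2$ the single payment is replaced by a chain of payments. Query $Q_3$ alerts when money travels along a chain and is returned to its origin. The three queries look alike, and storing the window suffices for each. Under overload they behave very differently.

Let the window contain $W$ events and let the memory hold $M=W/K$ words. We call $K$ the \emph{overload}. The \emph{recall} of an algorithm is the probability that it raises a given alert, in the worst case over streams and alerts. False alerts are not allowed. Our main result, Theorem~\ref{thm:main}, classifies the patterns that have equality predicates and no repeated event type. It is summarized in Table~\ref{tab:main}.

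\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}\hline
Pattern, after removing redundant Kleene operators & Optimal recall & Example\\\hline
No Kleene atom, no variable shared by two atoms & $1$ & $\SEQ(A(x),B(y))$\\\hline
No Kleene atom, some shared variable & $K^{-\Theta(1)}$ & $Q_1$\\\hline
Some Kleene atoms, all closed & $e^{-\Theta(K)}$ & $Q_2$\\\hline
Some open Kleene atom & $e^{-\Theta(K)}\,W^{-\Theta(1)}$ & $Q_3$\\\hline
\end{tabular}
\caption{The four classes, for values of $\Theta(\log W)$ bits (at least $8\log W$) and for $K$ and $M$ above a constant. Roughly, a Kleene atom is open if the rest of the query must know where its chain began.}
\label{tab:main}
\end{table}

The last row is the main technical contribution. There, once the overload exceeds a fixed constant, the recall of every algorithm tends to zero as the window grows. Knowing the arrival rates does not help, because $Q_3$ collapses in this way on independent, uniformly random events (Theorem~\ref{thm:iid}). The reason is a property of sparse random temporal graphs. A summary that uses a small constant fraction of the bits of the graph can certify only a polynomially small fraction of its reachable pairs (Theorem~\ref{thm:reach}).

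The jump from polynomial to exponential loss is not particular to our syntax. Theorem~\ref{thm:gap} shows that it occurs for all queries preserved under homomorphisms, and that it happens exactly where Kleene closure can no longer be eliminated. We also show that the last two classes merge when values are long, and that patterns with negated events but no Kleene closure lose at most a polynomial factor.

Sections~\ref{sec:background} and~\ref{sec:problem} define the model and state the classification, and Section~\ref{sec:related} reviews related work. Section~\ref{sec:exp} treats polynomial and exponential degradation, and Section~\ref{sec:open} treats open patterns. Section~\ref{sec:variants} covers long values and negation, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Background: Event Patterns}
\label{sec:background}

\subsection{The data model}

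We fix a finite set of event types, each of arity at most $a$. An \emph{event} $R(c_1,\dots,c_k)$ consists of a type and a tuple of values. We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$.

\begin{ndef}
The \textbf{window} at position $i$ of a stream $e_1,e_2,\dots$ consists of the last $\min(i,W)$ events up to and including $e_i$. A \textbf{query} $Q$ is a set of nonempty finite event sequences over an infinite supply of values. An \textbf{alert is due} at position $i$ if the window at $i$ belongs to $Q$.
\end{ndef}

Events in~\cite{HBN} carry no values. A type together with its values can be regarded as one event type of that model.

\subsection{The query model}

We use skip-till-any-match semantics~\cite{Agrawal}, so irrelevant events may be skipped. Equality predicates are written by repeating variables.

\begin{ndef}
A \textbf{pattern} is an expression $\SEQ(X_1,\dots,X_d)$ whose atoms $X_i$ have pairwise different types. An atom is either \textbf{plain}, written $R(\bar x)$, or \textbf{Kleene}, written $R^+(u,v;\bar z)$. The variable $u$ is the \textbf{source}, $v$ is the \textbf{target}, and the possibly empty tuple $\bar z$ lists the \textbf{keys}. Variables may repeat arbitrarily. The last atom is plain.

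A \textbf{match} in an event sequence consists of an assignment $\mu$ of values to variables and a subsequence for each atom. For $R(\bar x)$ the subsequence is the single event $R(\mu(\bar x))$. For $R^+(u,v;\bar z)$ it is a chain of $k\ge1$ \textbf{edges}
\[
R(c_0,c_1,\mu(\bar z)),\ R(c_1,c_2,\mu(\bar z)),\ \dots,\ R(c_{k-1},c_k,\mu(\bar z)),\qquad c_0=\mu(u),\quad c_k=\mu(v).
\]
All events of $X_i$ precede all events of $X_{i+1}$, and $X_d$ is matched to the last event of the sequence. As a query, the pattern is the set of sequences that have a match.
\end{ndef}

Some of our results hold for a much larger class of queries.

\begin{ndef}
A \textbf{homomorphism} from $(e_1,\dots,e_k)$ to $(e'_1,\dots,e'_l)$ consists of a nondecreasing map $\varphi:[k]\to[l]$ with $\varphi(k)=l$ and a map $g$ on values, such that applying $g$ to $e_i$ gives $e'_{\varphi(i)}$ for every $i$. A query $Q$ is \textbf{positive} if $w'\in Q$ whenever some $w\in Q$ has a homomorphism to $w'$.
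\end{ndef}

Every pattern is positive. Indeed, a homomorphism cannot merge events of different atoms, since their types differ. If it merges consecutive edges of a chain, their image is a loop, and one copy of the loop can replace them. Unions and intersections of positive queries are also positive.

\section{The Load Shedding Problem}
\label{sec:problem}

\subsection{A definition of utility}

Values in the stream have $b$ bits, and a \emph{word} is $b$ bits. We assume $b\ge 8\log W$ throughout.

\begin{ndef}
A \textbf{shedder} is a randomized algorithm that reads the stream once, keeps $Mb$ bits between events, and decides after each event whether to raise an alert. It is \textbf{$\delta$-sound} if, for every stream and every position where no alert is due, it raises one with probability at most $\delta$. It is \textbf{sound} if $\delta=0$. Its \textbf{recall} is the infimum, over all streams and all due alerts, of the probability that the alert is raised. We write $\rho(Q)$ for the supremum of the recall of sound shedders for $Q$, and $K=W/M\ge1$.
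\end{ndef}

A shedder may store events, partial matches, sketches or anything else. We do not charge for CPU time. Our hardness results hold even if the shedder is given the current position and a read-only random string for free. Our algorithms need neither.

A chain can be longer than the memory, so we do not ask for its edges to be reported. Reporting the values of some variables is covered by appending these variables to the last atom. A shedder for the extended pattern can list the answers by trying every extension of the arriving event on a copy of its state. Conversely, a list of answers decides the extended pattern.

By linearity of expectation, recall $\rho$ gives at least a $\rho$ fraction of the total utility for any nonnegative weights on the alerts. In the other direction, the hard streams behind Theorem~\ref{thm:main} have just one due alert. An offline algorithm that is told which events form the match raises it using $O(1)$ words. So the theorem also determines the best competitive ratio, up to constants in the exponent.

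\subsection{Types of patterns}

Suppose the source or the target of $R^+(u,v;\bar z)$ occurs only once in the whole pattern. Then the atom can be replaced by $R(u,v,\bar z)$, because we may keep only the last or the first edge of its chain. A pattern is \emph{reduced} if no such replacement is possible. Every pattern is equivalent to a reduced one.

\begin{ndef}
\label{def:closed}
Let $X_p=R^+(u,v;\bar z)$. For $j\le p$, let $V(p,j)$ consist of $u$ and the variables of $X_j,\dots,X_{p-1}$, with the keys $\bar z$ removed. The atom $X_p$ is \textbf{closed at $j$} if no variable of $V(p,j)$ equals $v$ or occurs in an atom outside $X_j,\dots,X_p$. It is \textbf{closed} if this holds for some $j$, and \textbf{open} otherwise.
\end{ndef}

\begin{nexp}
The Kleene atom of $Q_2$ is closed, and that of $Q_3$ is open. If $Q_2$ must report the flagged account $x$, its atom becomes open. It is closed again if every payment carries its origin, as in $\ty{Pay}^+(x,y;x)$. The order of the atoms matters too. The Kleene atom is closed in the first pattern below and open in the second:
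\[
\SEQ(B(z),A(x),R^+(x,y),C(y,z)),\qquad \SEQ(A(x),B(z),R^+(x,y),C(y,z)).
\]
\end{nexp}

\begin{nthm}
\label{thm:main}
Fix a reduced pattern $Q$ and a number $\beta\ge8$. There are constants $K_0$ and $M_0$ such that the following holds whenever $K\ge K_0$, $M\ge M_0$ and $8\log W\le b\le\beta\log W$.
\begin{enumerate}
\item[(a)] If $Q$ has no Kleene atom and no two atoms share a variable, then $\rho(Q)=1$.
\item[(b)] If $Q$ has no Kleene atom and two atoms share a variable, then $\log(1/\rho(Q))=\Theta(\log K)$.
\item[(c)] If $Q$ has Kleene atoms and all are closed, then $\log(1/\rho(Q))=\Theta(K)$.
\item[(d)] If $Q$ has an open Kleene atom, then $\log(1/\rho(Q))=\Theta(K+\log W)$.
\end{enumerate}
The implied constants depend only on $Q$ and $\beta$. The upper bounds on recall also hold for $2^{-b}$-sound shedders, up to an additive $3/W$.
\end{nthm}

The proof is assembled at the end of Section~\ref{sec:open}. From now on, constants may depend on the query, and $M$ (hence also $W$) is at least a sufficiently large constant.

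\subsection{Types of shedding mechanisms}

Our algorithms are built from two standard mechanisms.

\textbf{Periodic sampling.} Choose $k$ residues modulo $q$ independently and uniformly, and keep the events of the window whose positions have these residues. This stores at most $k\lceil W/q\rceil$ events. For constant $k$ it therefore fits in memory with some $q=O(K)$. Any $k$ given positions are all kept with probability at least $q^{-k}=\Omega(K^{-k})$.

\textbf{Random overwriting.} Keep a table of $m=\Theta(M)$ slots, each holding a record of $O(1)$ words. After processing an event, write the record made from it, if any, into a uniformly random slot. Suppose that a fixed match designates, at each position, at most $k$ earlier positions whose records are \emph{needed}. Each step avoids their slots with probability at least $1-k/m$, whatever happened before. For constant $k$, the probability that no needed record is overwritten during the window is thus at least
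\begin{equation}
\label{eq:overwrite}
(1-k/m)^W\ge4^{-kW/m}=e^{-O(K)}.
\end{equation}
Stored positions are kept modulo $W$ and are discarded when they leave the window.

\section{Related work}
\label{sec:related}

Memory-limited processing of two-way stream joins was studied in~\cite{Das,Srivastava}. For CEP, the work~\cite{HBN} gives hardness results and approximation algorithms for selecting and sampling event types. Later systems shed events or partial matches using learned estimates of their usefulness~\cite{Chapnik,Link,Slo,Zhao}. These works optimize particular mechanisms. The closest bound on all online algorithms is Proposition~1 of~\cite{HBN}. It hides one useful event among decoys and obtains a competitive ratio linear in the length of the stream. Our Lemma~\ref{lem:decoy} applies that idea repeatedly and allows arbitrary encodings. Its one-round counting step is of the kind used for lossy dictionaries~\cite{Pagh}.

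Several classifications are known for the space needed to answer stream queries exactly or with small error. They cover select-project-join queries~\cite{Arasu}, regular languages over sliding windows~\cite{Ganardi} and subgraph finding~\cite{Shih}. Directed connectivity is known to need space linear in the number of edges~\cite{Borradaile}, and streaming with an untrusted certificate is studied in~\cite{Chakrabarti,DasCert}. A linear space bound shows that some alerts must be lost, but it does not say how many. Classes (b), (c) and (d) all need $\Theta(W)$ words for exact evaluation.

We borrow several techniques. Keeping only the latest start time of equivalent partial matches is common in stream evaluation~\cite{Bucchi,Pacaci}. The growth of reachable sets in random temporal graphs is analyzed in~\cite{Casteigts}. The last step of Theorem~\ref{thm:reach} is an encoding argument in the style of Gennaro and Trevisan~\cite{Gennaro}. Theorem~\ref{thm:gap} is analogous to the theorem of Ajtai and Gurevich~\cite{Ajtai} that first-order Datalog queries are bounded, with polynomial recall taking the place of first-order definability.

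\section{Polynomial and exponential degradation}
\label{sec:exp}

\subsection{A general hardness analysis}

Let $w\in Q$. To \emph{split} a value $x$ is to replace it by a new value in the first event of $w$ that contains it. The value is \emph{critical} if the resulting sequence is not in $Q$. A position is \emph{critical} if some critical value first occurs there. Let $\kappa(Q)$ be the supremum, over $w\in Q$, of the number of critical positions.

\begin{nlem}
\label{lem:decoy}
Let $Q$ be positive, and let $w\in Q$ have length at most $W/2$ and at least $L\ge1$ critical positions. For $\delta\le2^{-b}$, every $\delta$-sound shedder has recall at most $(36L/K)^L+3L\delta^{1/4}$.
\end{nlem}

The idea is to hide each critical event in a batch of $\Theta(W/L)$ decoys. The shedder can vouch for only $O(M)$ values from each batch, and it must be lucky every time. The proof is in Appendix~\ref{app:decoy}.

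Call a query \emph{bounded by $\ell$} if each of its sequences has a subsequence of at most $\ell$ events, including the last, that also belongs to the query. A bounded positive query is a finite union of fixed-length sequence queries with equality predicates, in which types may repeat.

\begin{nthm}
\label{thm:gap}
Let $Q$ be positive. Then $Q$ is bounded if and only if $\kappa(Q)<\infty$. If $Q$ is bounded by $\ell$, then $\rho(Q)=\Omega(K^{-(\ell-1)})$. If $Q$ is unbounded, then $\rho(Q)\le e^{-\lfloor K/100\rfloor}$ whenever $W$ is sufficiently large in terms of $Q$ and $K$.
\end{nthm}

The proof is in Appendix~\ref{app:gap}. In particular, no positive query has recall such as $K^{-\log K}$ or $e^{-\sqrt K}$ on large windows. For patterns, $W$ does not have to be large in terms of $K$.

\begin{nprop}
\label{prop:pattern}
In case (b) of Theorem~\ref{thm:main}, $\rho(Q)\le36/K$. In cases (c) and (d), $\rho(Q)\le e^{-\lfloor K/100\rfloor}$. These bounds hold for all $b\ge8\log W$.
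\end{nprop}

\begin{proof}
Give each variable its own value, and write one event for each atom, using a single edge for a Kleene atom. In case (b), a value shared by two atoms is critical, and Lemma~\ref{lem:decoy} applies with $L=1$.

Otherwise let $L=\lfloor K/100\rfloor$, which we may assume is positive. Subdivide the edge of one atom $R^+(u,v;\bar z)$ by $L$ new values. We claim that each of them is critical. In any match, a variable that occurs in another atom or among the keys $\bar z$ must take its own value. If $u\ne v$, this applies to both $u$ and $v$ because the pattern is reduced, and a split disconnects their values. If $u=v$, a split destroys the only closed walk. The sequence has $d+L\le W/2$ events, so the lemma gives $\rho(Q)\le0.36^L\le e^{-L}$.
\end{proof}

\subsection{An algorithm for closed patterns}

Sampling events independently preserves a chain of length $k$ with probability about $K^{-k}$, and $k$ may be of order $W$. For closed patterns one can do much better.

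\begin{nthm}
\label{thm:closed}
If all Kleene atoms of a pattern $Q$ are closed, then $\rho(Q)\ge e^{-O(K)}$.
\end{nthm}

Closedness lets us summarize a partial chain by its current endpoint, its keys and one timestamp. Each event then creates at most one record, and a match needs at most $d$ records at a time. The details are in Appendix~\ref{app:closed}.

\section{Open patterns}
\label{sec:open}

\subsection{Random streams}

Let $G$ be a sequence of $m$ edges drawn independently and uniformly from $[n]^2$. A \emph{route} consists of a start vertex and a subsequence of $G$, possibly empty, that forms a walk from that vertex. Let $R(G)$ be the set of pairs $(s,t)$ such that some route leads from $s$ to $t$.

\begin{nthm}
\label{thm:reach}
There is a constant $c>0$ such that the following holds for large $n$. Suppose $T=m/n$ lies between $\frac1{100}\ln n$ and $\frac1{40}\ln n$, and let $S\le cm\log n$. Fix any sets $\Lambda_\sigma\subseteq[n]^2$, one for each $\sigma\in\{0,1\}^S$. Then, with $\max\emptyset=0$,
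\[
\E\,|R(G)|\ge\tfrac12ne^T\qquad\text{and}\qquad
\E\,\max\{|\Lambda_\sigma|:\Lambda_\sigma\subseteq R(G)\}\le n^{1-c}e^T .
\]
\end{nthm}

Here $\sigma$ is a memory state, and $\Lambda_\sigma$ is the set of pairs that it certifies. The difficulty is that a pair names only two vertices, while its route has $\Theta(\log n)$ edges. The proof, in Appendix~\ref{app:reach}, first shows that a large family of typical routes must use a constant fraction of all edges. It then repeatedly removes a \emph{least} used edge, together with the routes through it. This continues for $\Omega(m)$ steps. In reverse order, each removed edge can be recovered from one certified pair and a short hint. So $\sigma$ must contain $\Omega(m\log n)$ bits.

\begin{nthm}
\label{thm:iid}
There is a constant $c'>0$ such that the following holds for large $n$ and $W=\lceil\frac1{25}n\ln n\rceil$. Let the events be independent and uniform over $\ty{Pay}(x,y)$ and $\ty{Refund}(x,y)$ with $x,y\in[n]$. For every sound shedder for $Q_3$ with at most $c'W\log W$ bits, and every position $i\ge W$,
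\[
\Pr[\text{an alert is raised at }i\mid\text{an alert is due at }i]\le W^{-c'} .
\]
\end{nthm}

Note that $3W\log W$ bits store the entire window and give recall $1$.

\begin{proof}
Condition on the shedder's random string and on the types of the events in the window, the last being $\ty{Refund}$. The $\ty{Pay}$ events of the window form a random sequence $G$. Their number satisfies the hypothesis of Theorem~\ref{thm:reach}, except with probability $e^{-\Omega(n)}$. Let $\Lambda_\sigma$ be the set of pairs $(s,t)$ for which the event $\ty{Refund}(t,s)$ at position $i$ raises an alert from state $\sigma$. By soundness, the actual state satisfies $\Lambda_\sigma\subseteq R(G)$. The values of the last event are uniform and independent of the past. Hence an alert is raised with probability at most $n^{-1-c}e^T$. It is due with probability at least $(\E|R(G)|-n)/n^2\ge e^T/(4n)$. The ratio is at most $4n^{-c}$, and the exceptional probability is negligible compared with $1/n^2$.
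\end{proof}

\subsection{The general case}

\begin{nthm}
\label{thm:open}
Every pattern $Q$ with $h$ Kleene atoms has $\rho(Q)\ge W^{-h}e^{-O(K)}$. If $Q$ is reduced and has an open Kleene atom, there is a constant $c''>0$ such that every $2^{-b}$-sound shedder with $Mb\le c''W\log W$ has recall at most $W^{-c''}$.
\end{nthm}

For the hardness result we use the order of the atoms to tie the source of a chain to a variable that is checked later. The last few events of the stream can then ask about any pair $(s,t)$. The proof is in Appendix~\ref{app:open}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a) it suffices to store, for each $i<d$, the latest position at which a match of $X_1,\dots,X_i$ starts. Case (b) follows from Proposition~\ref{prop:pattern} and from Theorem~\ref{thm:gap} with $\ell=d$. Case (c) follows from Proposition~\ref{prop:pattern} and Theorem~\ref{thm:closed}. In case (d), taking $K_0\ge\beta/c''$ gives $Mb\le c''W\log W$. Proposition~\ref{prop:pattern} and Theorem~\ref{thm:open} then yield
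\[
W^{-h}e^{-O(K)}\le\rho(Q)\le\min\{e^{-\lfloor K/100\rfloor},\,W^{-c''}\}.
\]
For $\delta=2^{-b}$, the additive term in Lemma~\ref{lem:decoy} is at most $3W\cdot W^{-2}$.
\end{proof}

\section{Two variants}
\label{sec:variants}

\subsection{Long values}

When values are long, the memory may have room for $O(\log W)$ bits about every event, although it cannot hold the events themselves. Class (d) then merges with class (c), and we can determine the polynomial exponent exactly.

\begin{nthm}
\label{thm:long}
Suppose $K\ge C$ and $Mb\ge CW\log W$, for a sufficiently large constant $C$ depending on $Q$. If $Q$ is positive and bounded, then $\rho(Q)=\Theta(K^{-\kappa(Q)})$. If $Q$ is a reduced pattern with a Kleene atom, then $\rho(Q)=e^{-\Theta(K)}$.
\end{nthm}

The proof is in Appendix~\ref{app:long}. Together with Theorem~\ref{thm:open}, this places the collapse of open patterns at $\Theta(W\log W)$ bits of memory.

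\subsection{Negated events}

Take a pattern without Kleene atoms. A \emph{negated atom} $\neg N(\bar y)$ may be placed between two consecutive plain atoms, where $\bar y$ consists of variables of the plain atoms. It forbids an event $N(\mu(\bar y))$ strictly between the two matched events. Dropping $N$-events could now cause false alerts. Nevertheless the loss remains polynomial.

\begin{nthm}
\label{thm:neg}
A query with $d$ plain atoms, $g$ negated atoms and no Kleene atom has $\rho=\Omega(K^{-(d+g)})$.
\end{nthm}

The proof is in Appendix~\ref{app:neg}.

\section{Conclusions and future work}
\label{sec:conclusions}

We determined, up to constants in the exponent, how gracefully each equality pattern without repeated types can degrade under a memory limit. Simple mechanisms attain these bounds. In the worst case, the form of the query therefore matters more than the choice of policy. For instance, tagging events with the origin of their chain can move a query from class (d) to class (c).

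We did not optimize constants, and those of Theorem~\ref{thm:reach} are too small to predict behavior at practical sizes. The exact exponent in class (b) for short values remains open. So does a classification that includes order predicates, repeated types, or negation combined with Kleene closure.

\begin{thebibliography}{99}\small
\bibitem{Agrawal} J.~Agrawal, Y.~Diao, D.~Gyllstrom, and N.~Immerman. Efficient pattern matching over event streams. In \emph{SIGMOD}, 2008.
\bibitem{Ajtai} M.~Ajtai and Y.~Gurevich. Datalog vs first-order logic. \emph{J. Comput. Syst. Sci.}, 49, 1994.
\bibitem{Arasu} A.~Arasu, B.~Babcock, S.~Babu, J.~McAlister, and J.~Widom. Characterizing memory requirements for queries over continuous data streams. \emph{ACM TODS}, 29, 2004.
\bibitem{Borradaile} G.~Borradaile, C.~Mathieu, and T.~Migler. Lower bounds for testing digraph connectivity with one-pass streaming algorithms. arXiv:1404.1323, 2014.
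\bibitem{Bucchi} M.~Bucchi, A.~Grez, A.~Quintana, C.~Riveros, and S.~Vansummeren. CORE: a complex event recognition engine. \emph{PVLDB}, 15, 2022.
\bibitem{Casteigts} A.~Casteigts, M.~Raskin, M.~Renken, and V.~Zamaraev. Sharp thresholds in random simple temporal graphs. In \emph{FOCS}, 2021.
\bibitem{Chakrabarti} A.~Chakrabarti, G.~Cormode, A.~McGregor, and J.~Thaler. Annotations in data streams. \emph{ACM Trans. Algorithms}, 11, 2014.
\bibitem{Chapnik} K.~Chapnik, I.~Kolchinsky, and A.~Schuster. DARLING: data-aware load shedding in complex event processing systems. \emph{PVLDB}, 15, 2021.
\bibitem{Das} Abhinandan Das, J.~Gehrke, and M.~Riedewald. Approximate join processing over data streams. In \emph{SIGMOD}, 2003.
\bibitem{DasCert} Avinandan Das, P.~Fraigniaud, A.~Paz, and A.~Ros\'en. Semi-streaming algorithms for graph property certification. arXiv:2503.12996, 2025.
\bibitem{Ganardi} M.~Ganardi, D.~Hucke, and M.~Lohrey. Randomized sliding window algorithms for regular languages. In \emph{ICALP}, 2018.
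\bibitem{Gennaro} R.~Gennaro and L.~Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. In \emph{FOCS}, 2000.
\bibitem{HBN} Y.~He, S.~Barman, and J.~F. Naughton. On load shedding in complex event processing. In \emph{ICDT}, 2014.
\bibitem{Higman} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proc. London Math. Soc.}, 1952.
\bibitem{Link} O.~M. Link and S.~Bhowmik. A self-adaptive extensible CEP framework for the cloud-edge continuum. arXiv:2608.06966, 2026.
\bibitem{Pacaci} A.~Pacaci, A.~Bonifati, and M.~T. \"Ozsu. Regular path query evaluation on streaming graphs. In \emph{SIGMOD}, 2020.
\bibitem{Pagh} R.~Pagh and F.~F. Rodler. Lossy dictionaries. In \emph{ESA}, 2001.
\bibitem{Shih} Y.-S. Shih, M.-T. Tsai, Y.-C. Tsai, and Y.-S. Wu. Space complexity dichotomies for subgraph finding problems in the streaming model. arXiv:2602.08002, 2026.
\bibitem{Slo} A.~Slo, S.~Bhowmik, and K.~Rothermel. eSPICE: probabilistic load shedding from input event streams in complex event processing. In \emph{Middleware}, 2019.
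\bibitem{Srivastava} U.~Srivastava and J.~Widom. Memory-limited execution of windowed stream joins. In \emph{VLDB}, 2004.
\bibitem{Wu} E.~Wu, Y.~Diao, and S.~Rizvi. High-performance complex event processing over streams. In \emph{SIGMOD}, 2006.
\bibitem{Zhao} B.~Zhao, N.~Q.~V. Hung, and M.~Weidlich. Load shedding for complex event processing: input-based and state-based techniques. In \emph{ICDE}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:decoy}}
\label{app:decoy}

\begin{proof}
\textbf{The stream.} Choose critical values $x_1,\dots,x_L$ that first occur at increasing positions of $w$. None of these positions is the last, since a split there only renames a value. Put $n=\lfloor W/(2L)\rfloor\ge W/(4L)$ and $N=2^{\lceil b/2\rceil}$. Choose disjoint sets $U_1,\dots,U_L$ of $N$ values each, avoiding the values of $w$. Since $b\ge8\log W$, there is room for them, and $2n\le N^{1/4}$.

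For each $j$, draw $n$ values independently and uniformly from $U_j$. Call them \emph{batch $j$}. Replace the first event containing $x_j$ by $n$ consecutive copies, in which $x_j$ is replaced by the values of the batch. Let $y_j$ be a uniformly chosen entry of the batch, and replace $x_j$ by $y_j$ in all later events. The resulting stream has at most $W$ events. It contains a renamed copy of $w$, so an alert is due at its end.

Suppose we use instead of $y_j$ a value of $U_j$ that is not in batch $j$. Merging the copies in each batch then gives a homomorphism from the stream to $w$ with $x_j$ split. That sequence is not in $Q$, and $Q$ is positive. So no alert is due at the end.

\textbf{The values a state vouches for.} Let $H_j$ consist of the shedder's random string, the first $j-1$ batches, and $y_1,\dots,y_{j-1}$. Let $\sigma_j$ be the state just after batch $j$. For $y\in U_j$, let $p_j(y)$ be the probability of the final alert when the stream is continued from $\sigma_j$ with $y$ in place of $y_j$. This probability is over the later batches and choices, so it depends only on $H_j$, $\sigma_j$ and $y$. Put
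\[
\gamma=(\delta\sqrt N)^{1/2}\le\delta^{1/4},\qquad C_j=\{y\in U_j:p_j(y)>\gamma\}.
\]
The probability that the alert is raised and $y_j\notin C_j$ is at most $\gamma$.

By $\delta$-soundness, the sum of $p_j(y)$ over the values $y$ outside batch $j$ has expectation at most $\delta N$. If $|C_j|>\sqrt N$, this sum exceeds $\gamma\sqrt N/2$. Markov's inequality gives $\Pr[|C_j|>\sqrt N]\le2\gamma$. This also holds for $\delta=0$, when the sum is almost surely zero. Let $A_j$ be the event that $y_j\in C_j$ and $|C_j|\le\sqrt N$. We have shown
\[
\Pr[\text{alert}]\le\Pr[A_1\cap\dots\cap A_L]+3L\gamma .
\]

\textbf{One batch.} Fix $H_j$. There are at most $2^{Mb}$ possibilities for $C_j$. A fixed set of size at most $\sqrt N$ contains $k$ or more entries of the batch with probability at most $(n/\sqrt N)^k\le2^{-kb/8}$. Let $Y$ be the number of entries of the batch in $C_j$ if $|C_j|\le\sqrt N$, and let $Y=0$ otherwise. A union bound gives $\Pr[Y\ge k\mid H_j]\le2^{Mb-kb/8}$, and hence $\E[Y\mid H_j]\le8M+1\le9M$. The entry $y_j$ is chosen independently of the state. Therefore
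\[
\Pr[A_j\mid H_j]\le9M/n\le36L/K.
\]
The events $A_1,\dots,A_{j-1}$ are determined by $H_j$, so these bounds multiply. The alert is due on every stream of the distribution, and so the recall is at most $\Pr[\text{alert}]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
Call a value of $w$ \emph{shared} if it occurs in at least two events. Call $w\in Q$ \emph{minimal} if all its shared values are critical and deleting any non-final event gives a sequence outside $Q$.

Every $w'\in Q$ receives a homomorphism from a minimal sequence. To find one, delete non-final events and split shared values for as long as the result stays in $Q$. Each new sequence has a homomorphism to the previous one. The process stops, because deletions shorten the sequence and splits increase the number of distinct values.

Suppose $\kappa=\kappa(Q)$ is finite. A minimal sequence then has at most $a\kappa$ shared values. Number them $1,\dots,a\kappa$. Number the unshared values separately within each event, using $a$ further symbols. This encodes each minimal sequence as a word over a fixed finite alphabet.

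Higman's lemma~\cite{Higman} states that in any infinite list of words over a finite alphabet, some word is a subsequence of a later one. If minimal sequences had unbounded length, we could list infinitely many with increasing lengths and the same last letter. Apply the lemma to these words without their last letters. We obtain a minimal sequence with a proper subsequence that contains its last event and is a renamed copy of a sequence in $Q$. By positivity, deleting an event outside this subsequence leaves a sequence in $Q$. This contradicts minimality. So minimal sequences have bounded length, and their homomorphic images show that $Q$ is bounded.

Conversely, let $Q$ be bounded by $\ell$, and let $w\in Q$. Fix a subsequence of $w$ as in the definition of boundedness. It contains every critical position, since a split elsewhere would leave it intact. Hence $\kappa(Q)\le\ell$.

For a query bounded by $\ell$, use periodic sampling with $k=\ell-1$. Raise an alert if the kept events, followed by the current one, form a sequence in $Q$. This is sound by positivity, and its recall is $\Omega(K^{-(\ell-1)})$. For an unbounded query, we may assume $L=\lfloor K/100\rfloor\ge1$. Choose $w\in Q$ with at least $L$ critical positions. Once $W\ge2|w|$, Lemma~\ref{lem:decoy} gives $\rho(Q)\le0.36^L\le e^{-L}$.
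\end{proof}

\section{Proof of Theorem~\ref{thm:closed}}
\label{app:closed}

\begin{proof}
\textbf{Blocks.} For a Kleene atom $X_p$, let $j(p)$ be the smallest index at which it is closed. Call $X_{j(p)},\dots,X_p$ its \emph{block}. We claim that any two blocks are nested or disjoint.

Otherwise $j(q)<j(p)\le q<p$ for some Kleene atoms $X_q$ and $X_p$. Let $y$ occur in $X_{j(q)},\dots,X_{j(p)-1}$ and not be a key of $X_p$. If $y$ were a key of $X_q$, it would belong to $V(p,j(p))$, and could not occur before $X_{j(p)}$. Hence $y\in V(q,j(q))$, and $y$ occurs only in the block of $X_q$. It follows that $X_p$ is closed at $j(q)$, which contradicts the choice of $j(p)$.

A \emph{unit} is a block or a plain atom. The \emph{children} of the block of $X_p$ are the maximal units within $X_{j(p)},\dots,X_{p-1}$. The \emph{interface} of a plain atom consists of its variables. The interface of a block consists of the target and keys of its last atom. By Definition~\ref{def:closed}, the other variables of a block occur nowhere outside it.

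\textbf{The algorithm.} A record names a unit and holds a start position, an end position and values for the interface. It asserts that the unit has a match with these positions and values. For a block, the target is treated in this assertion as a new variable, whose value is the current endpoint of the chain. Records are stored by random overwriting, and are deleted when their start leaves the window.

A \emph{join} of consecutive units is a choice of one record for each, such that every record ends before the next starts and the interface values define a consistent assignment. The matches asserted by a join combine into one match, since all other variables are confined to their own units. An arriving event is processed as follows.
\begin{enumerate}
\item An event that fits a plain atom makes the record for that atom, starting and ending at the current position.
\item An edge $R(c,c',\bar k)$ of the type of $X_p=R^+(u,v;\bar z)$ has two kinds of candidates. One is a stored record of the block of $X_p$ with endpoint $c$ and keys $\bar k$. The other is a join of stored records for the children of the block, consistent with $u=c$ and $\bar z=\bar k$. If there are no children, the empty join starts at the current position, provided these two conditions are consistent. If a candidate exists, the edge makes a record with endpoint $c'$, keys $\bar k$, the current position as its end, and the latest start of any candidate.
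\item An alert is raised if the maximal units of the pattern have a join that ends with the record of the current event.
\end{enumerate}
By induction every record is true, so the shedder is sound.

\textbf{Recall.} Fix a match in the window of a due alert. At each time, regard as needed the record of the latest matched event of each atom. By~\eqref{eq:overwrite} with $k=d$, no needed record is overwritten with probability $e^{-O(K)}$.

Suppose this happens. We claim that every matched event makes a record with the values it has in the match, and with a start no earlier than the start of its unit in the match. This is clear for plain atoms. For a non-initial edge, the record of the preceding edge is a candidate. For an initial edge, the records of the children form a join, because their ends are as in the match and their starts are no earlier. This proves the claim by induction on time. In the same way, the records of the maximal units form a join at the last event, so the alert is raised.
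\end{proof}

\section{Proof of Theorem~\ref{thm:reach}}
\label{app:reach}

\begin{proof}
We choose a small constant $\varepsilon>0$, then $\tau=\lceil12/\varepsilon\rceil$, then a small $\alpha>0$, and finally $\eta=\varepsilon^2\alpha/(6\tau)$. Note that $n^{1/100}\le e^T\le n^{1/40}$. Divide $G$ into $r=\lceil T/\tau\rceil$ consecutive \emph{stretches} of at most $\tau n$ edges each.

\medskip\noindent\textbf{Step 1: moments.}
Let $X_s$ be the number of routes from $s$. A new edge increases $X_s$ by the number of these routes that currently end at its tail. Given the past, this increment has mean $X_s/n$ and second moment at most $X_s^2/n$. Hence
\begin{equation}
\label{eq:moments}
\E X_s=(1+1/n)^m\le e^T,\qquad \E X_s^2\le(1+3/n)^m\le e^{3T}.
\end{equation}
By reversing time, the same holds for the routes that end at a given vertex.

Let $k_i$ be the number of vertices reachable from $s$ using the first $i$ edges. Then $1\le k_i\le X_s$, and the next edge increases $k_i$ by one with probability $k_i(n-k_i)/n^2$. Thus $\E k_{i+1}\ge(1+1/n-e^{3T}/n^2)\E k_i$, which gives $\E k_m\ge(1-o(1))e^T$. This proves the first inequality of the theorem.

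\medskip\noindent\textbf{Step 2: typical routes.}
Think of a route as a token that waits at a vertex until its next edge arrives. It \emph{meets} an edge if it is at an endpoint of that edge on arrival. It can meet a non-loop in three ways: it \emph{takes} the edge, it \emph{waits at the tail}, or it \emph{waits at the head}. Call a route \emph{typical} if:
\begin{enumerate}
\item[(T1)] it meets no loop, and meets at most $(1+\varepsilon)T$ edges in each of the three ways;
\item[(T2)] in any set of at most $\varepsilon T/(6\tau)$ stretches, it meets at most $\varepsilon T$ edges in total;
\item[(T3)] at most $e^{3T}$ routes have the same start, and at most $e^{3T}$ have the same end.
\end{enumerate}
By~\eqref{eq:moments}, the expected number of routes that violate (T3) is at most $2n$.

For the other two conditions we plant a route. Start the token at a uniform vertex. At each step, with probability $1/(n+1)$, generate an edge from the token to a uniform vertex and take it. Otherwise generate a uniform edge and wait. In $G$, a given set of $k$ edges forms a walk from a given vertex with probability $n^{-k}$. So the expected number of routes with any property equals $n(1+1/n)^m$ times the probability that the planted route has it.

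The ways in which the planted route meets different edges are independent. Each of the three ways has probability at most $1/n$, and meeting a loop has probability at most $2/n^2$. By Chernoff bounds, (T1) fails with probability at most $3e^{-\varepsilon^2T/3}+2T/n$. A set of stretches as in (T2) is met at most $\varepsilon T/2$ times on average. So (T2) fails with probability at most $2^re^{-\varepsilon T/6}\le2e^{-\varepsilon T/12}$. Altogether,
\begin{equation}
\label{eq:atypical}
\E[\text{number of atypical routes}]\le n^{1-\Omega(1)}e^T .
\end{equation}

\medskip\noindent\textbf{Step 3: small sets of edges are sparse.}
List the endpoints of the edges of a stretch in order of time, with each tail before its head. A \emph{link} is a pair of consecutive occurrences of the same vertex in this list. Call $G$ \emph{sparse} if, in every stretch, every set of $v\le\alpha n$ edges spans at most $(1+\varepsilon)v$ links.

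Any set of links is a forest on the places of the list. A given forest with $k$ pairs consists of links with probability at most $n^{-k}$. Put $k=v+\lfloor\varepsilon v\rfloor+1$, so that $k-v\ge(1+\varepsilon v)/2$. The probability that a given stretch violates sparsity is at most
\[
\sum_{1\le v\le\alpha n}\binom{\tau n}{v}\binom{2v^2}{k}n^{-k}
\le\sum_{1\le v\le\alpha n}(2e^2\tau)^v\Big(\frac{2ev}{n}\Big)^{k-v}
\le\sum_{v\ge1}\sqrt{\frac{2ev}{n}}\,\big(2e^2\tau(2e\alpha)^{\varepsilon/2}\big)^v .
\]
For small $\alpha$ this is $O(n^{-1/2})$. So $G$ is sparse except with probability $O(Tn^{-1/2})$.

\medskip\noindent\textbf{Step 4: few edges carry few routes.}
We prove the following claim.
\begin{quote}
Let $G$ be sparse and let $F$ be a set of at most $\eta m$ edges. If $Z$ is a set of typical routes that take only edges of $F$, then $|Z|\le ne^{0.98T}$.
\end{quote}
Assume $Z\neq\emptyset$, and choose a route uniformly from $Z$. Let $x_i$, $y_i$ and $z_i$ be the probabilities that it takes edge $i$, waits at its tail, and waits at its head. All three are zero for a loop. We first show
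\begin{equation}
\label{eq:min}
\sum_{i\in F}\min(y_i,z_i)\le10\varepsilon T .
\end{equation}

Give each edge four \emph{ports}: its tail and its head, each just before and just after the edge arrives. The \emph{mass} of a port is the probability that the token is there. The four masses are $x_i+y_i$ and $y_i$ at the tail, and $z_i$ and $x_i+z_i$ at the head. For $\lambda>0$, let $D_i(\lambda)$ be the number of these masses that are at least $\lambda$, and put
\[
\phi_i(\lambda)=\tfrac12D_i(\lambda)-\mathbf 1[D_i(\lambda)>0].
\]
The integral of $\phi_i$ over $\lambda>0$ is half the sum of the masses minus the largest mass. This equals $\min(y_i,z_i)$. Also $\phi_i\le1$. If $i\notin F$, then $x_i=0$, so $D_i$ is even and $\phi_i\ge0$.

Fix a stretch $J$ and let $I_J=\sum_{i\in J}(x_i+y_i+z_i)$. Let $v(\lambda)$ count the edges of $J$ with $D_i(\lambda)>0$. Then $v(\lambda)\le I_J/\lambda$ and $\int_0^\infty v\le I_J$. Each link pairs an after-port with a before-port of the same mass. The unpaired before-ports describe the location of the token at the start of $J$, so their total mass is at most $1$. Likewise, the unpaired after-ports have total mass at most $1$. Let $U(\lambda)$ count the unpaired ports of mass at least $\lambda$, so that $\int_0^\infty U\le2$.

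For $\lambda>\lambda_0=I_J/(\alpha n)$ we have $v(\lambda)\le\alpha n$. By sparsity, at most $(1+\varepsilon)v(\lambda)$ links have mass at least $\lambda$. Therefore $\sum_{i\in J}\phi_i(\lambda)\le\varepsilon v(\lambda)+U(\lambda)/2$. Integrating over $\lambda>\lambda_0$ gives
\begin{equation}
\label{eq:stretch}
\sum_{i\in J\cap F}\min(y_i,z_i)\le|J\cap F|\,\lambda_0+\varepsilon I_J+1 .
\end{equation}
Call $J$ \emph{crowded} if $|J\cap F|>\varepsilon\alpha n$. At most $\eta T/(\varepsilon\alpha)=\varepsilon T/(6\tau)$ stretches are crowded. By (T2), they contribute at most $\varepsilon T$ to~\eqref{eq:min}. Every other stretch contributes at most $2\varepsilon I_J+1$, by~\eqref{eq:stretch}. Since $\sum_JI_J\le4T$ by (T1), and $r\le\varepsilon T$, this proves~\eqref{eq:min}.

Call an edge $i\in F$ a \emph{fork} if $z_i\le y_i$, and a \emph{merge} otherwise. A route makes an \emph{exception} when it waits at the head of a fork or at the tail of a merge. The left side of~\eqref{eq:min} is the expected number of exceptions. So at least half the routes of $Z$ make at most $20\varepsilon T$ exceptions. Put $A=(1+\varepsilon)T/2$. Each of these routes takes at most $A$ forks or at most $A$ merges.

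A route of the first kind is determined by its start and by its decision, to take or to wait, whenever it is at the tail of an arriving edge of $F$. At forks it takes at most $A$ times and waits at most $2A$ times. At merges it takes at most $2A$ times and waits at most $20\varepsilon T$ times. Record these decisions in two binary strings. Using $\binom{3k}{k}\le(27/4)^k$, the number of such routes is at most
\[
n\,T^{O(1)}\,(27/4)^{A}\,e^{O(\varepsilon\log(1/\varepsilon))T}\le ne^{0.97T}.
\]
The last inequality holds for small $\varepsilon$ because $\frac12\ln(27/4)<0.955$.

A route of the second kind is determined by its end and by the corresponding decisions at heads, read backwards in time. Forks and merges exchange roles, and the same bound holds. Hence $|Z|\le4ne^{0.97T}$, which proves the claim.

\medskip\noindent\textbf{Step 5: peeling.}
Suppose $G$ is sparse and $\Lambda_\sigma\subseteq R(G)$. Suppose also that more than $ne^{0.99T}$ typical routes have their pair of ends in $\Lambda_\sigma$. We will show that the probability that such a $\sigma$ exists is tiny.

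Start with these routes and repeat the following operation. Among the edges taken by some remaining route, choose one taken by the fewest, and delete the routes that take it. While more than $ne^{0.98T}$ routes remain, they take more than $\eta m$ different edges, by Step~4. Each route takes at most $2T$ edges. So one operation deletes at most a fraction $2/(\eta n)$ of the routes. For $f=\lfloor\eta m/400\rfloor$ we have $(1-2/(\eta n))^f\ge e^{-T/100}$, so the operation can be performed $f$ times.

We obtain distinct edges $g_1,\dots,g_f$ and typical routes $P_1,\dots,P_f$ whose pairs of ends lie in $\Lambda_\sigma$. The route $P_j$ takes $g_j$ and takes none of $g_1,\dots,g_{j-1}$.

\medskip\noindent\textbf{Step 6: encoding.}
We describe $G$ by $\sigma$, the unordered set of positions of $g_1,\dots,g_f$, all endpoints other than the heads of these edges, and one \emph{hint} for each of these positions.

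To define the hint for $g_j$, let $h$ be its head, and let $P_j$ lead from $s$ to $t$. Let $B$ be the set of vertices that have a route to $t$. It contains $s$ and $h$, and $|B|\le e^{3T}$ by (T3). The nonzero differences between $s$ or $h$ and members of $B$ have at most $2e^{3T}\log n$ prime factors in total. There are $\Omega(e^{4T}/T)$ primes below $e^{4T}$. So there is a prime $p\le e^{4T}$ modulo which each of $s$ and $h$ differs from all other members of $B$.

The hint consists of $p$, the residues of $s$ and $h$, and the rank of $t$ in the set $\{t':(s,t')\in\Lambda_\sigma\}$. This set has at most $e^{3T}$ members, by (T3) and $\Lambda_\sigma\subseteq R(G)$. Thus there are at most $e^{15T}\le\sqrt n$ possible hints.

The decoder repeatedly makes the following attempt on each edge whose head is still unknown.
\begin{enumerate}
\item Find a vertex with the residue of $s$ that reaches the tail of the edge by a route of earlier, fully known edges. Any such vertex is in $B$, because its route can be continued along $P_j$. So it is $s$.
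\item Obtain $t$ from $\sigma$, $s$ and the rank.
\item Find a vertex with the residue of $h$ that reaches $t$ by a route of fully known edges. Any such vertex is in $B$, so it is $h$.
\end{enumerate}
An attempt may find no vertex, but it never gives a wrong answer. Once $g_{j+1},\dots,g_f$ are known, all edges of $P_j$ other than $g_j$ are known, and the attempt on $g_j$ succeeds. So the decoder recovers $G$ without being told the order of the $g_j$.

There are $n^{2m}$ equally likely sequences $G$, and at most $2^{S+m}n^{2m-f}n^{f/2}$ descriptions. The situation of Step~5 therefore has probability at most $2^{S+m}n^{-f/2}$. This is at most $2^{-n}$ when $c\le\eta/1000$.

\medskip\noindent\textbf{Conclusion.}
Outside an event of probability $O(Tn^{-1/2})$, every $\Lambda_\sigma\subseteq R(G)$ has size at most $ne^{0.99T}$ plus the number of atypical routes. On the exceptional event we use $|R(G)|\le\sum_sX_s$. By Cauchy--Schwarz and~\eqref{eq:moments}, this event contributes $O(ne^{1.5T}T^{1/2}n^{-1/4})$ to the expectation. Together with~\eqref{eq:atypical}, the total is $n^{1-\Omega(1)}e^T$.
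\end{proof}

\section{Proof of Theorem~\ref{thm:open}}
\label{app:open}

\begin{proof}
\textbf{The algorithm.} For each Kleene atom choose a uniform residue modulo $W$, and follow only the chains whose first edge arrives at a position with this residue. A window contains at most one such position. An edge of the atom's type makes a record if it arrives at that position or extends a stored chain of the atom. The record holds the source, current endpoint, keys, start and end of the chain. Events of plain atoms make their own records. Records are stored by random overwriting, and expire with their start.

We raise an alert when one record per atom, the last being the current event, gives a match. This is sound. For a fixed match, all residues are right with probability $W^{-h}$. It then suffices to retain the record of the latest matched event of each atom. By~\eqref{eq:overwrite}, this has probability $e^{-O(K)}$.

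\medskip\noindent\textbf{The hard streams.} Let $X_p=R^+(u,v;\bar z)$ be open. Then $u$ is not a key, since otherwise $X_p$ would be closed at $p$. Put $j_0=p$. While some variable of $V(p,j_i)$ occurs in an atom before $X_{j_i}$, let $j_{i+1}$ be the index of such an atom. Let $j$ be the final index, and put $V=V(p,j)$. No variable of $V$ occurs before $X_j$. Since $X_p$ is open, some $x\in V$ equals $v$ or occurs after $X_p$.

Give each variable $y\in V$ the $n$ values $y_1,\dots,y_n$. Give every other variable $y$ a single value, and write it as $y_s$ for all $s$. All these values are otherwise distinct. We call them \emph{labels}. \emph{Copy $s$} of an atom other than $X_p$ is the single event obtained by replacing each variable $y$ by $y_s$.

Let $G$ be as in Theorem~\ref{thm:reach}. We turn it into an acyclic graph on new values, called \emph{nodes}. Initially the current node of each vertex $s$ is $s^{\rm in}$. For each edge $(s,t)$ of $G$ in turn, create a node, add edges to it from the current nodes of $s$ and $t$, and make it the current node of $t$. Finally, for each $t$, add an edge from its current node to a node $t^{\rm out}$. There is a path from $s^{\rm in}$ to $t^{\rm out}$ exactly when $(s,t)\in R(G)$. Every path respects the order in which the edges were added.

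For a pair $(s,t)$, the stream has four parts. All edges of type $R$ carry the fixed labels of $\bar z$.
\begin{enumerate}
\item One copy of each of $X_1,\dots,X_{j-1}$.
\item For $i=1,\dots,n$ in turn, \emph{round $i$}: copy $i$ of $X_j,\dots,X_{p-1}$, followed by the \emph{entry edge} from $u_i$ to $i^{\rm in}$.
\item The $2m+n$ edges of the acyclic graph.
\item The \emph{exit edge} from $t^{\rm out}$ to $v_s$, followed by copy $s$ of $X_{p+1},\dots,X_d$.
\end{enumerate}
Take $m=\lceil\frac1{50}n\ln n\rceil$, with $n$ as large as possible subject to $(n+1)d+2m+n\le W$. The stream then fits in one window, and $m\log n=\Theta(W\log W)$.

\medskip\noindent\textbf{The final alert is due exactly when $(s,t)\in R(G)$.}
If $(s,t)\in R(G)$, then round $s$ and a path from $s^{\rm in}$ to $t^{\rm out}$ give a match.

Conversely, consider a match with assignment $\mu$. We first show that the chain of $X_p$ ends with the exit edge. If $v$ is a key or occurs in another atom, then $\mu(v)$ is a label, and only the exit edge leads to a label. Otherwise $v=u$, because the pattern is reduced. The chain is then a closed walk. It must contain the exit edge, which is the last event of type $R$. In both cases $\mu(v)=v_s$.

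The source $u$ equals $v$ or occurs in another atom, so $\mu(u)$ is a label. Hence the chain starts with the entry edge of some round $s'$, and $(s',t)\in R(G)$. It remains to show $s'=s$.

We prove by induction on $i$ that $\mu(y)=y_{s'}$ for all $y\in V(p,j_i)$. This holds for $V(p,p)=\{u\}$. The atom $X_{j_{i+1}}$ contains some $y\in V(p,j_i)$. It is matched by a single event, since two copies of a Kleene atom can be consecutive edges only if the atom has no variable in $V$. This event contains $y_{s'}$, so it lies in round $s'$. The events of the atoms between $X_{j_{i+1}}$ and $X_p$ lie between this event and the entry edge of round $s'$. So they too belong to round $s'$, which completes the induction.

In particular, $\mu(x)=x_{s'}$. But $x$ equals $v$ or occurs after $X_p$, so $\mu(x)=x_s$. Hence $s'=s$.

\medskip\noindent\textbf{The bound.} Parts 1--3 depend only on $G$, and part 4 depends only on $(s,t)$. Fix the shedder's random string. Let $\Lambda_\sigma$ be the set of pairs for which part 4, read from state $\sigma$, ends in an alert. If $c''$ is small, Theorem~\ref{thm:reach} applies to these sets.

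Now let $\sigma$ be the actual state after part 3, and average over $G$ and the random string. By a union bound, $\Lambda_\sigma\not\subseteq R(G)$ with probability at most $n^22^{-b}$. A shedder with recall $\rho$ therefore satisfies
\[
\tfrac12\rho\,ne^T\le\rho\,\E|R(G)|\le\E|\Lambda_\sigma|\le n^{1-c}e^T+n^42^{-b}.
\]
Since $n^42^{-b}\le1$ and $n=\Theta(W/\log W)$, we obtain $\rho\le W^{-\Omega(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:long}}
\label{app:long}

\begin{proof}
The upper bounds on $\rho$ follow from Lemma~\ref{lem:decoy} and Proposition~\ref{prop:pattern}.

For the algorithms, use half the memory for a \emph{shadow} of the window. It lists all events, with their values replaced by names of $O(\log W)$ bits. The other half holds records. A record gives the values of one event in the window together with their names. When an event arrives, a value found in a record receives the name it has there. Every other distinct value of the event receives a name that is not in use.

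By induction, all records agree on the name of a value, and a name denotes only one value within a window. So the shadow has a homomorphism to the window. We raise an alert if the shadow is in $Q$. This is sound by positivity.

Let $Q$ be bounded, and keep records by periodic sampling with $k=\kappa(Q)$. By Appendix~\ref{app:gap}, a window in $Q$ receives a homomorphism from a minimal sequence $w$. The shared values of $w$ first occur at no more than $\kappa(Q)$ positions. The images of these positions are all kept with probability $\Omega(K^{-\kappa(Q)})$. In that case, the images of all occurrences of a value of $w$ receive the same name. Thus $w$ has a homomorphism to the shadow, and the alert is raised.

For a pattern, keep records by random overwriting. Fix a match, and regard the first and the latest matched event of each atom as needed. By~\eqref{eq:overwrite} with $k=2d$, their records survive with probability $e^{-O(K)}$. The first occurrence of a variable lies in the first or last event of an atom, so all later occurrences receive its name. Consecutive edges of a chain also receive the same name for their common value. So the match is present in the shadow.
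\end{proof}

\section{Proof of Theorem~\ref{thm:neg}}
\label{app:neg}

\begin{proof}
Cut the stream into segments of $m=\Theta(M)$ events. A window meets at most $B=\lceil W/m\rceil+1$ segments. Choose $d$ residues modulo $B$ independently and uniformly. Keep all events of the window that lie in segments whose numbers have these residues. Call a maximal run of other segments a \emph{gap}. A window meets at most $d$ kept segments and $d+1$ gaps.

For each negated atom $\neg N(\bar y)$, independently choose a hash function from a pairwise independent family. Its range is $\{0,\dots,q-1\}$, where $q$ is a power of two between $2W/m$ and $4W/m$. It can be stored in $O(1)$ words. For each gap that meets the window, store the distinct value tuples of its $N$-events that hash to $0$. If there are more than $m$, mark the gap as overflowed for this atom. All of this takes $O(m)$ words.

Raise an alert if the plain atoms have a match among the kept events, ending at the current event, such that each negated atom passes three tests:
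\begin{enumerate}
\item the tuple $\mu(\bar y)$ hashes to $0$;
\item no gap in the forbidden interval has overflowed;
\item the tuple occurs neither in a kept $N$-event of that interval nor in the stored set of one of its gaps.
\end{enumerate}
These tests exclude a forbidden event, so the shedder is sound.

Fix a true match. Its events are all kept with probability at least $B^{-d}$. For each negated atom, $\mu(\bar y)$ hashes to $0$ with probability $1/q$. The forbidden interval contains at most $W$ tuples of type $N$, all different from $\mu(\bar y)$. Given that $\mu(\bar y)$ hashes to $0$, the expected number of them that also do is at most $W/q\le m/2$. So, with conditional probability at least $1/2$, no gap in the interval overflows. The recall is therefore at least $B^{-d}(2q)^{-g}=\Omega(K^{-(d+g)})$.
\end{proof}

\end{document}
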